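\documentclass[12pt,a4paper,oneside]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{An equilibrium selection equivalence for instrumental variables with interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Instrumental variable methods with interference often assume irrelevance: an offer that leaves its recipient's treatment unchanged also leaves the treatment of the peers unchanged. We ask which model of behavior this assumption describes, and give an exact answer for binary instruments, binary treatments, and groups of any size. Take-up satisfies irrelevance and monotonicity in the own instrument if and only if it is the unique robust equilibrium, and a strict one, of some game in which offers are subsidies. It is in addition monotone in the peers' instruments if and only if it is the global game selection of some game with complementarities in which an offer shifts only its recipient's payoff. Unique, smallest, and largest equilibria generate strictly less. When payoffs are otherwise unrestricted and vary freely across groups, the instrumental variable assumptions are therefore the entire empirical content of these two selection theories in an encouragement design.
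\end{abstract}

\section{Introduction}
Without interference, the instrumental variable (IV) assumptions of \citet{imbens1994} have a precise economic meaning. \citet{vytlacil2002} shows that they hold exactly when treatment can be described by a latent index model. With interference, identification calls for further restrictions. \citet{nibbering2025} bound direct and spillover effects under monotonicity and irrelevance, which lets an individual's instrument reach the peers only by changing that individual's treatment. Related conditions appear in \citet{imai2021} and \citet{hoshino2024}. These restrictions are placed on potential treatments, and it is not clear what they say about the way a group decides.

The obvious candidate is that peers play a Nash equilibrium of a game in which each instrument enters only its recipient's payoff. Given monotonicity, this is the right answer for pairs. In larger groups it is too weak, because an offer that is declined can still move the peers from one equilibrium to another. The usual remedies are to assume that the equilibrium is unique, or that the smallest or largest one is played. These are too strong, because each of them excludes compliance types that irrelevance admits. Irrelevance is thus a restriction on equilibrium selection. Does it correspond to any theory of selection?

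This paper shows that it corresponds to two standard ones. We consider binary instruments and treatments, any number of peers, and payoffs that may depend on which peers are treated. First, irrelevance and own monotonicity hold if and only if, in some game with additive subsidies, take-up is a strict equilibrium and the only one that is robust to incomplete information in the sense of \citet{kajii1997}. Second, monotonicity in the spillovers holds as well if and only if take-up is the global game selection \citep{carlsson1993,frankel2003} of some game with complementarities. One explicit game, with a unit subsidy and three payoff levels, delivers both representations, and it does so for every noise distribution.

The equivalence can be read in two directions. For policy evaluation, it justifies irrelevance in settings with coordination problems, where the assumption may look least credible. We also show that small positive noise in a global game distorts the observed moments by at most a multiple of the noise scale. For the analysis of games, it gives a revealed preference characterization of the two selection theories. Any test of the IV assumptions tests the corresponding theory, and without restrictions on payoffs the theory implies nothing further.

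The closest econometric work leaves selection unrestricted. \citet{acerenza2026} model take-up as a Nash equilibrium and compute sharp bounds by linear programming, with the conditions of \citet{imai2021} as optional constraints. \citet{lazzati2025} test Nash play with monotone best responses. At the other extreme, \citet{lewbel2007} characterizes two-equation models with a unique solution. The game theory literature starts from the payoffs and asks which equilibrium is selected \citep{basteck2013,oyama2020}, or whom to subsidize \citep{sakovics2012}. We use its tools, which are credited where they appear, to ask which responses to individual subsidies the selection can produce. To our knowledge neither equivalence has been noted before.

Section~\ref{sec:iv} sets out the assumptions and the games. Section~\ref{sec:pairs} treats pairs, and Section~\ref{sec:multiple} gives the equivalence results and their limits. Section~\ref{sec:test} turns to what the data can reject. The appendix contains the proofs.

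\section{Instrumental variables with interference}\label{sec:iv}
A group consists of $n\geq2$ individuals who are each other's peers. Individual $i$ has a binary instrument $Z_i$, a binary treatment $D_i$, and an outcome $Y_i$. The subscript $(i)$ refers to the peers of $i$, and we split a vector as $z=(z_i,z_{(i)})$ when convenient. The potential treatments of a group form its \emph{take-up map} $D:\{0,1\}^n\to\{0,1\}^n$. The following conditions are imposed for every $i$ and every $z_{(i)}\in\{0,1\}^{n-1}$.

\begin{assumption}[Instrumental variable assumptions]\label{ass:iv}\
\begin{enumerate}
\item (Exclusion) $Y_i(d,z)=Y_i(d)$.
\item (Independence) The potential outcomes and the take-up map are jointly independent of $Z$.
\item (Own monotonicity) $D_i(1,z_{(i)})\geq D_i(0,z_{(i)})$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Monotonicity in the spillovers]\label{ass:mono}
$D_{(i)}(1,z_{(i)})\geq D_{(i)}(0,z_{(i)})$ in every coordinate.
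\end{assumption}

\begin{assumption}[Irrelevance]\label{ass:irr}
$D_i(1,z_{(i)})=D_i(0,z_{(i)})$ implies $D(1,z_{(i)})=D(0,z_{(i)})$.
\end{assumption}

These are the assumptions of \citet{nibbering2025}, applied to all members of a group and with independence stated jointly. In mechanism design, Assumption~\ref{ass:irr} is known as non-bossiness \citep{satterthwaite1981}.

\subsection{Take-up games}
All members observe the assignment $z$ and then choose their treatment simultaneously. A \emph{game} specifies the gain $u_i(z_i,d_{(i)})$ of individual $i$ from taking treatment. The gain is nondecreasing in $z_i$ and does not depend on $z_{(i)}$. The game has \emph{complementarities} if every $u_i$ is nondecreasing in $d_{(i)}$, and it is \emph{without ties} if no gain equals zero. It is a \emph{subsidy game} if
\begin{align}
u_i(z_i,d_{(i)})=v_i(d_{(i)})+\gamma_iz_i,\qquad \gamma_i>0.
\end{align}
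A treatment profile $d$ is a Nash equilibrium at $z$ if $(2d_i-1)u_i(z_i,d_{(i)})\geq0$ for all $i$. It is strict if all these inequalities are strict.

\subsection{Equilibrium selection}\label{sec:selection}
Both selection theories ask which equilibrium survives a small departure from common knowledge of the payoffs.

The first allows any departure that has small probability \citep{kajii1997}. Fix $z$. An \emph{elaboration} of the game consists of countable signal sets $T_i$, a common prior $P$ on $\prod_iT_i$ under which each signal has positive probability, and bounded gains $w_i(d_{(i)},t)$. A signal $t_i$ is \emph{normal} if $w_i(\cdot,t)=u_i(z_i,\cdot)$ for all $t_{(i)}$ with $P(t)>0$. In an $\varepsilon$-elaboration, the probability that all signals are normal is at least $1-\varepsilon$. A profile $d$ is \emph{robust} at $z$ if for every $\delta>0$ there is an $\varepsilon>0$ such that every $\varepsilon$-elaboration has a Bayesian Nash equilibrium, possibly mixed, in which $d$ is played with probability at least $1-\delta$.

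The second applies to games with complementarities \citep{carlsson1993,frankel2003}. In the \emph{global game}, the group shares a state $\theta$ with prior density $\phi$. Individual $i$ privately observes $s_i=\theta+\nu\eta_i$, with $0<\nu\leq1$, and has gain $u_i(z_i,d_{(i)})+s_i$. The noise vector $\eta$ is independent of $\theta$ and has a density $f$ on $[-\frac12,\frac12]^n$, so its coordinates may be dependent and differently distributed. Let $\bar u$ be the largest absolute value of the $u_i$. We assume that $\log\phi$ is finite and $L$-Lipschitz on $[-\bar u-1,\bar u+1]$.

\begin{lemma}[Cutoffs in the global game]\label{lem:cutoff}
For a game with complementarities there are cutoffs $c_i(z)$, which depend only on $u$ and $f$, with the following property. In every equilibrium of the global game at $z$, with probability one, individual $i$ takes treatment if $\theta>c_i(z)+K\nu$ and refuses it if $\theta<c_i(z)-K\nu$, where $K=n+2\bar uL$.
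\end{lemma}

This is a version of the limit uniqueness theorem of \citet{frankel2003}. We include a proof because we need its description of the cutoffs, and because it covers dependent noise and gives a rate. A state is \emph{regular} if it differs from each of the finitely many cutoffs. At a regular state, the \emph{global game selection} is the take-up map that results as $\nu\to0$:
\begin{align}
D_i(z)=\mathbf{1}\{\theta>c_i(z)\}.
\end{align}

\section{Interference within pairs}\label{sec:pairs}
With one peer, irrelevance adds nothing to equilibrium play.

\begin{lemma}[Equivalence with pairs]\label{lem:pairs}
Suppose $n=2$ and Assumption~\ref{ass:iv}.3 is satisfied. Then Assumption~\ref{ass:irr} holds if and only if there is a game without ties in which $D(z)$ is a Nash equilibrium at every $z$.
\end{lemma}

Pairs do show what a selection theory has to achieve. Under both monotonicity assumptions, individual $i$ with peer $j$ has one of the six compliance types in Table~\ref{tab:types}. \citet{nibbering2025} show which combinations irrelevance leaves. There are seventeen: the eleven that contain a complier, and $AA$, $AN$, $NA$, $NN$, $SS$, and $GG$.

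\begin{table}[ht]
\centering\small
\caption{Compliance types of individual $i$ with peer $j$}\label{tab:types}
\begin{tabular}{lclc}
\toprule
Type & $D_i(z)$ & Type & $D_i(z)$\\
\midrule
Always-taker ($A$) & $1$ & Social complier ($S$) & $\max\{z_i,z_j\}$\\
Complier ($C$) & $z_i$ & Peer complier ($P$) & $z_j$\\
Never-taker ($N$) & $0$ & Group complier ($G$) & $z_iz_j$\\
\bottomrule
\end{tabular}
\end{table}

The last two combinations require multiple equilibria. In $SS$, each member takes treatment without an offer when the other is treated. Joint take-up is therefore an equilibrium when nobody has an offer, and yet the pair remains untreated. In $GG$, joint refusal is an equilibrium when both have an offer, and yet the pair is treated. So $SS$ plays a low equilibrium and $GG$ a high one, and neither pessimism nor optimism accounts for both.

Risk dominance does. Let $u_i=d_j-k+z_i/5$ with $1/5<k<1$, so that joint take-up and joint refusal are equilibria at every assignment. Joint take-up is risk dominant when $z_1+z_2>5(2k-1)$. This gives $SS$ for $k=0.55$ and $GG$ for $k=0.65$. Robustness and global games both extend risk dominance to larger groups.

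\section{Interference with multiple peers}\label{sec:multiple}
Lemma~\ref{lem:pairs} fails for $n=3$. Take $u_1=-1$, $u_2=d_3-\frac12$, and $u_3=d_2-\frac12$. The map $D(z)=(0,z_1,z_1)$ is monotone and always selects a strict equilibrium, but the offer to a never-taker decides whether both peers are treated.

\subsection{Spillovers of either sign}
The first result does not use Assumption~\ref{ass:mono}, and hence allows for free riding and congestion.

\begin{theorem}[Equivalence with robust equilibrium]\label{thm:robust}
For any $n\geq2$ and any take-up map $D$, the following are equivalent.
\begin{enumerate}
\item $D$ satisfies Assumptions~\ref{ass:iv}.3 and~\ref{ass:irr}.
\item There is a subsidy game in which, at every $z$, $D(z)$ is a strict Nash equilibrium and the only robust profile.
\end{enumerate}
\end{theorem}

The game can be read off from the take-up map. To find the gain of $i$ when the peers \emph{take} treatments $x$, we ask how $i$ would behave if the peers were \emph{assigned} $x$. With $\kappa=1/(4n)$, define the \emph{canonical game} by
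\begin{align}\label{eq:canonical}
u_i(z_i,x)=v_i(x)+z_i,\qquad
v_i(x)=\begin{cases}
\kappa & \text{if } D_i(0,x)=D_i(1,x)=1,\\
-\frac12 & \text{if } D_i(0,x)<D_i(1,x),\\
-1-\kappa & \text{if } D_i(0,x)=D_i(1,x)=0.
\end{cases}
\end{align}
Acting against one's assignment is never worth more than $\kappa$ in this game. Following it, when that is optimal, is worth at least $\frac12$. Irrelevance implies that the individuals who follow their assignment in $D(z)$ sustain each other, whatever the rest of the group does. They run almost no risk in doing so, and their choices then determine those of everyone else.

In the other direction, we show that a strict robust equilibrium stays robust when one individual is rewarded for the action that this individual already takes. An offer to someone who is treated anyway, or the withdrawal of a declined offer, is a reward of this kind.

\subsection{Positive spillovers}
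A game need not have a robust profile. By contrast, every game with complementarities has a global game selection at all but finitely many states.

\begin{theorem}[Equivalence with global games]\label{thm:global}
Fix $n\geq2$ and a noise density $f$. For any take-up map $D$, the following are equivalent.
\begin{enumerate}
\item $D$ satisfies Assumptions~\ref{ass:iv}.3, \ref{ass:mono}, and~\ref{ass:irr}.
\item $D$ is the global game selection under $f$ of some game with complementarities at some regular state.
\item There is a subsidy game with complementarities and $\gamma_i=1$ whose global game selection is $D$ under every noise density and at every state with $|\theta|<1/(4n)$.
\end{enumerate}
\end{theorem}

The game in the third statement is again \eqref{eq:canonical}. In a given game, the selection may depend on the noise distribution \citep{frankel2003}. Theorem~\ref{thm:global} shows that take-up under binary instruments cannot reveal this dependence, since the same behavior arises in another game where it is absent. Additivity of the instrument is likewise without loss.

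We now let payoffs differ across groups and be arbitrarily related to potential outcomes. Call a population \emph{randomized} if exclusion holds and its games, states, and potential outcomes are jointly independent of $Z$.

\begin{corollary}[Observational equivalence]\label{cor:obs}
A joint distribution of potential outcomes, take-up maps, and instruments satisfies Assumptions~\ref{ass:iv}, \ref{ass:mono}, and~\ref{ass:irr} if and only if it arises in a randomized population of games with complementarities in which take-up is the global game selection. It satisfies Assumptions~\ref{ass:iv} and~\ref{ass:irr} if and only if it arises in a randomized population of subsidy games in which take-up is a strict equilibrium and the only robust profile.
\end{corollary}

Every parameter defined by potential outcomes and compliance types therefore has the same identified set under the IV assumptions as under the corresponding game model. This includes the direct and spillover effects of \citet{nibbering2025}. Their bounds apply to groups that coordinate as in a global game, under their other conditions. A global game model with free payoffs cannot improve on the sharp IV bounds, even if the noise distribution is known.

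Corollary~\ref{cor:obs} treats the realized state as a characteristic of the group, whose population distribution need not be the prior $\phi$. If the state is instead drawn from $\phi$, the canonical game reproduces the take-up map except in a share of at most $\Prob[|\theta|\geq1/(4n)]$ of the groups. A concentrated prior makes this share arbitrarily small.

Theorem~\ref{thm:global} concerns the limit of vanishing noise, and Lemma~\ref{lem:cutoff} measures the error before the limit. When the state is drawn from $\phi$, take-up at any assignment differs from the selection with probability at most
\begin{align}\label{eq:rate}
2n(n+2\bar uL)\,\nu\,\sup\phi .
\end{align}
Suppose these constants are common to all groups and the noise is also independent of $Z$, jointly with the other unobservables. Then the mean of any $[0,1]$-valued function of treatments and outcomes, given $Z=z$, is within \eqref{eq:rate} of its value in a population that satisfies all three assumptions exactly.

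\subsection{Other selection rules and richer instruments}
Individuals $i$ and $j$ form a \emph{social pair} if they behave as $SS$ at some fixed assignment of the other members. They form a \emph{group pair} if they behave as $GG$ at some such assignment. In groups of any size, these two patterns are all that separates global games from the simpler rules.

\begin{proposition}[Extremal and unique equilibria]\label{prop:extremal}
A take-up map selects the smallest pure equilibrium at every $z$, in some game with complementarities and without ties, if and only if it satisfies Assumptions~\ref{ass:iv}.3, \ref{ass:mono}, and~\ref{ass:irr} and has no group pair. The same holds for the largest pure equilibrium with no social pair, and for a unique pure equilibrium with neither kind of pair.
\end{proposition}

One group can contain both kinds. Let $n=4$ and $D_i(z)=\max\{z_1z_2,z_3z_4\}$ for all $i$, which satisfies the assumptions. Individuals 1 and 2 form a group pair when $z_3=z_4=0$, and individuals 1 and 3 form a social pair when $z_2=z_4=1$. Hence it is not enough to let each group have its own extremal rule. Nor is this map the unique maximizer of a joint surplus $W(d)+\sum_i\gamma_iz_id_i$. That would require $\gamma_1+\gamma_2$ and $\gamma_3+\gamma_4$ to lie above a common threshold, and $\gamma_1+\gamma_3$ and $\gamma_2+\gamma_4$ below it.

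The equivalence also depends on the instruments being binary. With ordered instruments, monotonicity means that $D$ is nondecreasing, and irrelevance that any change in $z_i$ that preserves $D_i$ preserves $D$.

\begin{proposition}[Multivalued instruments]\label{prop:multi}
Suppose each instrument takes $J$ ordered values. Every global game selection is monotone and satisfies irrelevance. For $n=3$ and all sufficiently large $J$, some monotone map that satisfies irrelevance is not the selection of any game with complementarities under independent uniform noise.
\end{proposition}

\section{Testable implications}\label{sec:test}
By Corollary~\ref{cor:obs}, the necessary conditions for irrelevance in Proposition~2 of \citet{nibbering2025} are also tests of global game selection. They remain valid with arbitrary heterogeneity in payoffs across groups.

The same data can show that a selection theory is needed. Fix two individuals $i$ and $j$ and an assignment of the other members, and suppose all four values of $(Z_i,Z_j)$ occur with it. Write
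\begin{align*}
\Delta^2\E[X|Z]=\E[X|1,1]-\E[X|1,0]-\E[X|0,1]+\E[X|0,0]
\end{align*}
for the cross difference in $(Z_i,Z_j)$ at that assignment.

\begin{proposition}[Detecting multiple equilibria]\label{prop:test}
Suppose Assumptions~\ref{ass:iv}, \ref{ass:mono}, and~\ref{ass:irr} are satisfied. It holds that
\begin{align}\label{eq:test}
\Prob[SS]\geq\max\{0,-\Delta^2\E[D_iD_j|Z]\},\qquad
\Prob[GG]\geq\max\{0,-\Delta^2\E[(1-D_i)(1-D_j)|Z]\}.
\end{align}
If take-up is a Nash equilibrium of a game without ties, the sum of the two bounds is a lower bound on the share of groups with several pure equilibria at some assignment. For $n=2$, these bounds are sharp given the distribution of $(D,Z)$.
\end{proposition}

Offers that act as substitutes in producing joint take-up, or joint refusal, thus reject uniqueness. The bounds are of the Fr\'echet type, and resemble the inequalities that \citet{branciard2016} use to rule out a causal order between two parties. Unlike the test of \citet{depaula2012}, they do not require that different equilibria are played in the same game.

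\section{Conclusion}
With binary instruments and treatments, irrelevance and own monotonicity describe exactly the take-up that can be a strict and uniquely robust equilibrium of a subsidy game. Adding monotonicity in the spillovers gives exactly the global game selections. These theories play the role under interference that the latent index model plays without it. Sharper conclusions from them must come from restrictions on payoffs or from richer instruments. For multivalued instruments we have shown that further restrictions exist under uniform noise, but we have not characterized them.

\begin{thebibliography}{99}

\bibitem[Acerenza et~al.(2026)]{acerenza2026}
Acerenza, S., J. Martinez-Iriarte, A. S\'anchez-Becerra, and P.~E. Spini (2026). Sharp bounds for within-household encouragement designs with interference. arXiv:2503.14314, version of November 2026.

\bibitem[Basteck et~al.(2013)]{basteck2013}
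Basteck, C., T.~R. Dani\"els, and F. Heinemann (2013). Characterising equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory} 148, 2620--2637.

\bibitem[Branciard et~al.(2016)]{branciard2016}
Branciard, C., M. Ara\'ujo, A. Feix, F. Costa, and \v{C}. Brukner (2016). The simplest causal inequalities and their violation. \emph{New Journal of Physics} 18, 013008.

\bibitem[Carlsson and van Damme(1993)]{carlsson1993}
Carlsson, H. and E. van Damme (1993). Global games and equilibrium selection. \emph{Econometrica} 61, 989--1018.

\bibitem[de Paula and Tang(2012)]{depaula2012}
de Paula, \'A. and X. Tang (2012). Inference of signs of interaction effects in simultaneous games with incomplete information. \emph{Econometrica} 80, 143--172.

\bibitem[Frankel et~al.(2003)]{frankel2003}
Frankel, D.~M., S. Morris, and A. Pauzner (2003). Equilibrium selection in global games with strategic complementarities. \emph{Journal of Economic Theory} 108, 1--44.

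\bibitem[Hoshino and Yanagi(2024)]{hoshino2024}
Hoshino, T. and T. Yanagi (2024). Causal inference with noncompliance and unknown interference. \emph{Journal of the American Statistical Association} 119.

\bibitem[Hotz and Miller(1993)]{hotz1993}
Hotz, V.~J. and R.~A. Miller (1993). Conditional choice probabilities and the estimation of dynamic models. \emph{Review of Economic Studies} 60, 497--529.

\bibitem[Imai et~al.(2021)]{imai2021}
Imai, K., Z. Jiang, and A. Malani (2021). Causal inference with interference and noncompliance in two-stage randomized experiments. \emph{Journal of the American Statistical Association} 116, 632--644.

\bibitem[Imbens and Angrist(1994)]{imbens1994}
Imbens, G.~W. and J.~D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.

\bibitem[Kajii and Morris(1997)]{kajii1997}
Kajii, A. and S. Morris (1997). The robustness of equilibria to incomplete information. \emph{Econometrica} 65, 1283--1309.

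\bibitem[Lazzati et~al.(2025)]{lazzati2025}
Lazzati, N., J.~K.-H. Quah, and K. Shirai (2025). An ordinal approach to the empirical analysis of games with monotone best responses. \emph{Quantitative Economics} 16.

\bibitem[Lewbel(2007)]{lewbel2007}
Lewbel, A. (2007). Coherency and completeness of structural models containing a dummy endogenous variable. \emph{International Economic Review} 48, 1379--1392.

\bibitem[Matou\v{s}ek(2002)]{matousek2002}
Matou\v{s}ek, J. (2002). \emph{Lectures on Discrete Geometry}. Springer.

\bibitem[Nibbering and Oosterveen(2025)]{nibbering2025}
Nibbering, D. and M. Oosterveen (2025). Policy-relevant causal effect estimation using instrumental variables with interference. arXiv:2509.12538.

\bibitem[Oyama and Takahashi(2020)]{oyama2020}
Oyama, D. and S. Takahashi (2020). Generalized belief operator and robustness in binary-action supermodular games. \emph{Econometrica} 88, 693--726.

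\bibitem[Oyama and Tercieux(2009)]{oyama2009}
Oyama, D. and O. Tercieux (2009). Iterated potential and robustness of equilibria. \emph{Journal of Economic Theory} 144, 1726--1769.

\bibitem[S\'akovics and Steiner(2012)]{sakovics2012}
S\'akovics, J. and J. Steiner (2012). Who matters in coordination problems? \emph{American Economic Review} 102, 3439--3461.

\bibitem[Satterthwaite and Sonnenschein(1981)]{satterthwaite1981}
Satterthwaite, M.~A. and H. Sonnenschein (1981). Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies} 48, 587--597.

\bibitem[Takamiya(2001)]{takamiya2001}
Takamiya, K. (2001). Coalition strategy-proofness and monotonicity in Shapley--Scarf housing markets. \emph{Mathematical Social Sciences} 41, 201--213.

\bibitem[Vytlacil(2002)]{vytlacil2002}
Vytlacil, E. (2002). Independence, monotonicity, and latent index models: An equivalence result. \emph{Econometrica} 70, 331--341.

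\end{thebibliography}

\clearpage
\appendix

\section{Preliminaries and proof of Lemma~\ref{lem:pairs}}
We identify a binary vector with the set of its coordinates that equal one. The assumptions, the classes of games, and the construction \eqref{eq:canonical} are preserved when we exchange $0$ and $1$ in both $z$ and $d$ and reverse the signs of $u$, $\theta$, and $\eta$. We refer to this as \emph{symmetry}.

\subsection{An invariance property}
Assumptions~\ref{ass:iv}.3 and~\ref{ass:irr} together are equivalent to
\begin{align}\label{eq:inv}
D(D_i(z),z_{(i)})=D(z)\qquad\text{for all $i$ and $z$.}
\end{align}
Indeed, both say that $D(1,z_{(i)})=D(0,z_{(i)})$ whenever $D_i(0,z_{(i)})=1$ or $D_i(1,z_{(i)})=0$. This is a binary form of the known link between non-bossiness and Maskin monotonicity \citep{takamiya2001}.

Suppose \eqref{eq:inv} holds. Fix $z$, let $d=D(z)$, and let $M=\{i:z_i=d_i\}$ be the individuals who follow their assignment. Applying \eqref{eq:inv} to one coordinate outside $M$ at a time gives
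\begin{align}\label{eq:face}
D(z')=d\qquad\text{for every $z'$ that agrees with $z$ on $M$.}
\end{align}

\subsection{Payoffs in the canonical game}
The game \eqref{eq:canonical} has no ties, and the best response of $i$ to $x$ is $D_i(z_i,x)$. With $z$, $d$, and $M$ as above, the advantage $(2d_i-1)u_i(z_i,x)$ of choosing $d_i$ satisfies
\begin{align}\label{eq:adv}
\begin{array}{c|cc}
 & D_i(z_i,x)=d_i & D_i(z_i,x)\neq d_i\\ \hline
i\in M & \geq 1/2 & =-\kappa\\
i\notin M & =\kappa & \geq-1-\kappa
\end{array}
\end{align}
By \eqref{eq:face}, the first column applies whenever $x_j=d_j$ for all $j\in M\setminus\{i\}$. In particular, $d$ is a strict equilibrium at $z$. Under Assumption~\ref{ass:mono} each $v_i$ is nondecreasing, so the game has complementarities.

\subsection{Proof of Lemma~\ref{lem:pairs}}
Under irrelevance, the canonical game has the required property. Conversely, in an equilibrium of a two-person game without ties, $D_j(z)=\mathbf{1}\{u_j(z_j,D_i(z))>0\}$. A change in $z_i$ that preserves $D_i$ therefore preserves $D_j$. \qed

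\section{Proof of Theorem~\ref{thm:robust}}
The first two parts show that statement 1 implies statement 2. They use the canonical game, with $z$, $d$, and $M$ as above. By \eqref{eq:adv}, $d$ is an iterated $\mathbf p$-dominant equilibrium of the kind studied by \citet{oyama2009}. We give direct arguments, which follow the critical path and contagion arguments of \citet{kajii1997} in the form developed by \citet{oyama2020}. The third part proves the converse.

\subsection{The profile $D(z)$ is robust}
Take an $\varepsilon$-elaboration and let $p=1/(2n)$. For sets $F_i\subseteq T_i$, $i\in M$, let $F$ be the event that $t_i\in F_i$ for all $i\in M$, and define
\begin{align*}
\Phi=P(F)-p\sum_{i\in M}P(t_i\in F_i).
\end{align*}
Start with the sets of normal signals, for which $\Phi\geq1-\varepsilon-p|M|$. Cycle through $M$ indefinitely, and at the turn of $i$ remove from $F_i$ all signals with $P(F|t_i)<p$. No step lowers $\Phi$. The sets decrease, and by continuity of probability their limits satisfy $P(F|t_i)\geq p$ for all $t_i\in F_i$, as well as
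\begin{align*}
1-\varepsilon-p|M|\leq\Phi\leq(1-p|M|)P(F).
\end{align*}
Since $p|M|\leq\frac12$, it follows that $P(F)\geq1-2\varepsilon$.

Require each $i\in M$ to choose $d_i$ at the signals in $F_i$. The restricted game has an equilibrium by the Kakutani--Fan--Glicksberg theorem, because strategies form a countable product of compact intervals and expected gains given a signal are continuous in the product topology. At a signal in $F_i$, \eqref{eq:adv} shows that the expected advantage of $d_i$ is at least $p/2-(1-p)\kappa=p\kappa>0$. The equilibrium is therefore also an equilibrium without the restriction.

Now consider a normal signal of $j\notin M$, and let $q=1-P(F|t_j)$. The expected advantage of $d_j$ is at least $(1-q)\kappa-q(1+\kappa)\geq\kappa-2q$. This is positive unless $q\geq\kappa/2$, which by Markov's inequality has probability at most $4\varepsilon/\kappa=16n\varepsilon$. Hence $d$ is played with probability at least $1-(3+16n^2)\varepsilon$.

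\subsection{No other profile is robust}
It suffices to construct, for every small $\varepsilon$, an $n\varepsilon$-elaboration in which every equilibrium plays $d$ with probability one. Let $k=|M|$. If $k=0$, each $d_i$ is strictly dominant by \eqref{eq:adv}, and the game itself is such an elaboration.

If $k\geq1$, draw $\ell\in\{0,1,\dots\}$ with probability $\varepsilon(1-\varepsilon)^\ell$, and independently a uniformly random bijection $\pi:M\to\{1,\dots,k\}$. Individual $i\in M$ observes $t_i=\ell+\pi(i)$, and the others observe nothing. At signals $t_i<k$, make $d_i$ strictly dominant. All other signals are normal, so this is an $n\varepsilon$-elaboration.

Given $t_i\geq k$, the probability that $\pi(i)=r$ is proportional to $(1-\varepsilon)^{t_i-r}$. So $\pi(i)=k$ has probability at least $1/k$, and on that event all other members of $M$ have smaller signals. If members of $M$ follow $d$ at all smaller signals, the expected advantage of $d_i$ at $t_i$ is at least $1/(2k)-\kappa>0$. By induction, all members of $M$ follow $d$ at all signals. By \eqref{eq:adv}, so do the other individuals.

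\subsection{Robust selection implies the assumptions}
Suppose statement 2 holds. We prove \eqref{eq:inv}. Fix $z$ and $i$ with $z_i\neq d_i$, where $d=D(z)$, and let $z'=(d_i,z_{(i)})$. Since $D(z')$ is the only robust profile at $z'$, it suffices to show that $d$ is robust at $z'$.

Write $u$ and $u'$ for the gains at $z$ and $z'$. They coincide for $j\neq i$. Because $d$ is strict, $u_i(d_{(i)})$ has the sign of $2d_i-1$, so that
\begin{align}\label{eq:reward}
u_i'(x)=u_i(x)+(2d_i-1)\gamma_i=u_i(x)+r\,u_i(d_{(i)}),\qquad r=\frac{\gamma_i}{|u_i(d_{(i)})|}>0.
\end{align}
The reward thus acts like additional confidence that the peers play $d_{(i)}$. We build this confidence into an elaboration.

Take any $\varepsilon$-elaboration of $u'$, with prior $P$ and $\varepsilon\leq\frac12$. Let $q\geq\frac12$ be the probability that the signal of $i$ is normal. Give each $j\neq i$ one new signal $*$, and define a prior $Q$ by
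\begin{align*}
Q(t)=\frac{P(t)}{1+rq}\quad\text{for old profiles $t$},\qquad
Q(t_i,*,\dots,*)=\frac{rP(t_i)}{1+rq}\quad\text{for normal $t_i$}.
\end{align*}
Assign gains $u_i$ to the normal signals of $i$ and gains $u_j$ to the signal $*$ of $j$. Leave all other gains as they were. This is an $\varepsilon$-elaboration of $u$. Given $\delta>0$, robustness at $z$ implies that it has an equilibrium that plays $d$ with $Q$-probability at least $1-\delta$, provided $\varepsilon$ is below a threshold that depends only on $u$ and $\delta$.

An individual with signal $*$ conditions on the set of new profiles, which has probability $rq/(1+rq)\geq r/(2+r)$. This individual expects $d$ to be played with probability at least $1-\delta(2+r)/r$. Since $d$ is strict, for $\delta$ small enough every $j\neq i$ chooses $d_j$ with certainty at $*$. The expected gain of $i$ at a normal signal is then
\begin{align*}
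\frac{\E_P[u_i\,|\,t_i]+r\,u_i(d_{(i)})}{1+r}=\frac{\E_P[u_i'\,|\,t_i]}{1+r},
\end{align*}
where the expectations are over the peers' play at their old signals, and we use \eqref{eq:reward}. All other old signals have the same beliefs and gains in both elaborations. Restricted to the old signals, the strategies therefore form an equilibrium of the original elaboration. They play $d$ with $P$-probability at least $1-(1+r)\delta$. Hence $d$ is robust at $z'$. \qed

\section{Proofs of Lemma~\ref{lem:cutoff}, Theorem~\ref{thm:global}, and Corollary~\ref{cor:obs}}

\subsection{Construction of the cutoffs}\label{app:cutoff}
Fix a game with complementarities, a density $f$, and an assignment $z$. For offsets $b\in[-\infty,\infty]^n$ with $b_i$ finite, define
\begin{align*}
U_i(b)=\E\Big[u_i\Big(z_i,\big(\mathbf{1}\{\eta_j-\eta_i>b_j-b_i\}\big)_{j\neq i}\Big)\Big].
\end{align*}
This function is nonincreasing in each difference $b_j-b_i$. It is continuous in the finite offsets because $\eta$ has a density.

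A set $S$ of individuals is \emph{attainable} at $\theta$ if there are offsets, finite on $S$ and $+\infty$ elsewhere, with $\theta+U_i(b)>0$ for all $i\in S$. It is \emph{removable} at $\theta$ if there are offsets, finite on $S$ and $-\infty$ elsewhere, with $\theta+U_i(b)<0$ for all $i\in S$. These notions adapt the attainable profiles of \citet{basteck2013}. Both involve only the gains of the members of $S$. They have three further properties.

\emph{(a) Unions of attainable sets are attainable, and unions of removable sets are removable.} For two attainable sets with offsets $b'$ and $b''$, take the coordinatewise minimum $b$. If $b_i=b_i'$ is finite, then $b_j-b_i\leq b_j'-b_i'$ for all $j$, and so $U_i(b)\geq U_i(b')$. The case $b_i=b_i''$ is the same, and removable sets follow by symmetry.

\emph{(b) At a given state, attainable and removable sets are disjoint.} Suppose that two such sets intersect, with offsets $b$ and $b'$ respectively. Let $i$ minimize $b_i-b_i'$ over the intersection. Then $b_j-b_i\geq b_j'-b_i'$ for $j$ in the intersection. The same holds for every other $j$, since then $b_j=+\infty$ or $b_j'=-\infty$. Hence $0<\theta+U_i(b)\leq\theta+U_i(b')<0$, a contradiction.

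\emph{(c) Every open interval contains a state at which some set is attainable and its complement is removable.} Choose $h>0$ such that the interval is longer than $2nh$. By Brouwer's theorem there is a $y\in[-\bar u,\bar u]^n$ with $y_i=-U_i(y/h)$ for all $i$. Choose $\theta$ in the interval with $|\theta-y_i|>h$ for all $i$, and let $S=\{i:y_i<\theta\}$. The offsets $y_j/h$ outside $S$ exceed those in $S$ by more than one. Raising them to $+\infty$ therefore leaves $U_i$ unchanged for $i\in S$, where $\theta+U_i=\theta-y_i>0$. So $S$ is attainable. In the same way its complement is removable.

The states at which $i$ belongs to an attainable set form an open, upward closed set that contains $(\bar u,\infty)$. The states at which $i$ belongs to a removable set form an open, downward closed set that contains $(-\infty,-\bar u)$. By (b) these sets are disjoint, and by (c) their union is dense. They therefore equal $(c_i(z),\infty)$ and $(-\infty,c_i(z))$ for a number $c_i(z)$, which we take as the cutoff. Together with (a), this gives the following criterion:
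\begin{align}\label{eq:criterion}
\parbox{0.85\textwidth}{A state is regular and has selection $D$ if and only if, at every $z$, the set $D(z)$ is attainable and its complement is removable.}
\end{align}

\subsection{Proof of Lemma~\ref{lem:cutoff}}
Let a nonempty set $S$ be attainable at $\theta_0$ with offsets $b$, so that $\theta_0>-\bar u$. Almost surely $|\eta_j-\eta_i|<1$. Any gap larger than one between consecutive finite offsets can therefore be reduced to one without changing the $U_i$. After a translation, $b_i\in[0,n-1]$ on $S$. By continuity there is a $\delta>0$ with $\theta_0+U_i(b-\delta e_i)>0$ for all $i\in S$, where $e_i$ is the $i$th unit vector.

Fix an equilibrium. Let $H(a)$ be the statement that each $j\in S$ takes treatment at almost all signals $s_j>a+\nu b_j$. It holds for $a\geq\bar u$ by dominance. We show that $H(a+\nu\delta)$ implies $H(a)$ for every $a\geq a_0=\theta_0+2\bar uL\nu$.

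Take $i\in S$ with $s_i>a+\nu b_i$. If $s_i>\bar u$, treatment is dominant. Otherwise $|s_i|\leq\bar u$. The posterior density of $\eta$ is proportional to $f(\eta)\phi(s_i-\nu\eta_i)$, and is then at least $e^{-L\nu}f(\eta)$. So the posterior is within $L\nu$ of $f$ in total variation. A peer $j\in S$ with $\eta_j-\eta_i>b_j-b_i+\delta$ has $s_j>a+\nu\delta+\nu b_j$, and takes treatment by $H(a+\nu\delta)$. By complementarities, the expected gain of $i$ is at least
\begin{align*}
s_i+U_i(b-\delta e_i)-2\bar uL\nu>\theta_0+U_i(b-\delta e_i)>0.
\end{align*}
This proves $H(a)$, and finitely many such steps give $H(a_0)$.

Since $s_i\geq\theta-\nu/2$ and $b_i\leq n-1$, each $i\in S$ is treated when $\theta>\theta_0+K\nu$. For every $\theta_0>c_i(z)$ some attainable set contains $i$, so we may let $\theta_0$ decrease to $c_i(z)$ along a sequence. The claim about refusal follows by symmetry. \qed

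\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}
Statement 3 clearly implies statement 2.

\emph{Statement 2 implies statement 1.} An attainable set remains attainable when instruments increase. Hence $D$ is nondecreasing, which gives both monotonicity assumptions. Let $z'$ result from $z$ by raising $z_i$, and suppose $D_i(z')=D_i(z)$. If $i$ is treated at both assignments, the complement of $D(z)$ does not contain $i$, and so it remains removable at $z'$. If $i$ is untreated at both, $D(z')$ does not contain $i$, and so it is also attainable at $z$. In either case $D(z')\subseteq D(z)$, and monotonicity gives equality.

\emph{Statement 1 implies statement 3.} Take the canonical game, any noise density, and $|\theta|<\kappa$. Fix $z$, let $d=D(z)$, and let $I=z\cap d$ be the individuals who accept an offer. The assignment $I$ agrees with $z$ on $M$, so $D(I)=d$ by \eqref{eq:face}. If $i\in d$ and all members of $I\setminus\{i\}$ are treated in $x$, then $(z_i,x)\supseteq I$, and monotonicity gives $D_i(z_i,x)=1$. The first column of \eqref{eq:adv} then applies to $i$.

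Suppose $I$ is nonempty. We choose its offsets so that each member is equally likely to be the last to join, by the convexity argument familiar from the inversion of choice probabilities \citep{hotz1993}. The function
\begin{align*}
G(b)=\E\Big[\max_{i\in I}(b_i-\eta_i)\Big]-\frac1{|I|}\sum_{i\in I}b_i
\end{align*}
is unchanged by a common shift of the offsets, and is at least $\max_ib_i-\frac12$ when they sum to zero. It therefore has a minimizer. It is differentiable because ties have probability zero. At the minimizer, each $i\in I$ attains the maximum with probability $1/|I|$. On that event $\eta_j-\eta_i>b_j-b_i$ for all other $j\in I$.

Set $b_j=1+\max_{i\in I}b_i$ for $j\in d\setminus I$, or $b_j=0$ if $I$ is empty. Set $b_j=+\infty$ outside $d$. For $i\in I$, \eqref{eq:adv} gives
\begin{align*}
U_i(b)\geq\frac1{2|I|}-\kappa\geq\kappa.
\end{align*}
For $j\in d\setminus I$, almost surely $\eta_i-\eta_j>b_i-b_j$ for all $i\in I$, so that $U_j(b)=\kappa$. Hence $d$ is attainable at $\theta$. By symmetry its complement is removable, and \eqref{eq:criterion} completes the proof. \qed

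\subsection{Proof of Corollary~\ref{cor:obs}}
In a randomized population, the take-up map is a function of the game and the state, so independence holds. The other assumptions follow from Theorems~\ref{thm:robust} and~\ref{thm:global}. Conversely, give each group its canonical game and the state $\theta=0$. The game is a function of the take-up map, so the population is randomized. By the same theorems it reproduces the take-up map of every group. \qed

\section{Proofs of Propositions~\ref{prop:extremal}, \ref{prop:multi}, and~\ref{prop:test}}

\subsection{Social and group pairs require multiple equilibria}\label{app:pairs}
Suppose $D$ satisfies irrelevance and selects a Nash equilibrium of some game at every $z$. Let $i$ and $j$ form a group pair. By irrelevance, the whole profile takes one value $d$ at $(z_i,z_j)=(0,0)$, $(1,0)$, and $(0,1)$, with $d_i=d_j=0$. Each individual's equilibrium condition involves only the own instrument, so $d$ is also an equilibrium at $(1,1)$. There $D$ treats $i$ and $j$. The game thus has several equilibria, and $D$ does not select the smallest. By symmetry, a social pair implies several equilibria of which $D$ does not select the largest.

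\subsection{Proof of Proposition~\ref{prop:extremal}}
Let $D$ select the smallest equilibrium. By Tarski's theorem, $D(z)$ is the smallest profile that weakly exceeds the vector of best responses to it. Hence $D$ is nondecreasing. To check \eqref{eq:inv}, let $d=D(z)$ and $z'=(d_i,z_{(i)})$. Then $d$ is an equilibrium at $z'$, so $d'=D(z')\leq d$. If $d_i=1$, monotonicity gives $d'\geq d$. If $d_i=0$, then $d_i'=0$ and $u_i(z_i,d'_{(i)})\leq u_i(z_i,d_{(i)})<0$. So $d'$ is an equilibrium at $z$, and again $d'\geq d$. Appendix~\ref{app:pairs} excludes group pairs.

Conversely, let $D$ satisfy the assumptions and have no group pair. In the canonical game, $D(z)$ is an equilibrium at $z$. Let $x$ be any pure equilibrium at $z$. For $i\notin x$ we have $D_i(z_i,x_{(i)})=0$. Hence $D(x)\subseteq x$, and by irrelevance $D(x\cup\{i\})=D(x)$ for each $i\in z\setminus x$.

Suppose $D(x\cup T)\neq D(x)$ for some $T\subseteq z\setminus x$, and take $T$ minimal. It contains two distinct individuals $i$ and $j$. Withdrawing the offer of either or both returns take-up to $D(x)$, in which neither is treated. By irrelevance, both are treated in $D(x\cup T)$. They form a group pair, a contradiction. Therefore
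\begin{align*}
D(z)\subseteq D(x\cup z)=D(x)\subseteq x,
\end{align*}
and $D(z)$ is the smallest equilibrium.

The largest equilibrium follows by symmetry. Both constructions use the same game, and a pure equilibrium is unique exactly when it is both smallest and largest. This gives the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:multi}}
The first claim follows from the argument for statement 1 in Appendix~\ref{app:global}, which does not use that instruments are binary.

For the second, let $z\in\{0,\dots,J-1\}^3$. Every nondecreasing binary function $g$ gives a monotone map $D=(g,g,g)$ that satisfies irrelevance. There are at least $2^{J(J+1)/2}$ such functions, since $g$ can be chosen freely on the layer $z_1+z_2+z_3=J-1$, with value zero below and one above it.

Absorb the state in the gains. A game is then described by $12J$ real numbers, of which twelve apply at each $z$. Under independent uniform noise, $U_i(b)$ is linear in the gains, with coefficients that are piecewise polynomial in $b$ on finitely many polyhedra. By the Tarski--Seidenberg theorem, whether individual 1 belongs to an attainable set is determined by the signs of a fixed finite list of polynomials in the twelve gains. So $g$ is determined by the signs of $O(J^3)$ polynomials of bounded degree in $12J$ variables.

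A family of $m$ polynomials of degree at most $k$ in $\ell$ variables, with $m\geq\ell\geq2$, has at most $(50km/\ell)^\ell$ sign patterns \citep[Theorem 6.2.1]{matousek2002}. Global games thus produce at most $2^{O(J\log J)}$ of the functions $g$, which is too few for large $J$. \qed

\subsection{Proof of Proposition~\ref{prop:test}}
In each group, $D_iD_j$ is a nondecreasing binary function of $(z_i,z_j)$. Its cross difference is $-1$ if it equals $\max\{z_i,z_j\}$, is $+1$ if it equals $z_iz_j$, and is zero otherwise. Among the seventeen combinations, the first case is $SS$ and the second consists of $CC$, $CG$, $GC$, and $GG$. By independence,
\begin{align}\label{eq:cross}
-\Delta^2\E[D_iD_j|Z]=\Prob[SS]-\Prob[CC,CG,GC,GG].
\end{align}
This gives the first bound, and the second follows by symmetry. The events $SS$ and $GG$ are disjoint, and each implies several equilibria by Appendix~\ref{app:pairs}.

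Let $n=2$. The distributions over the seventeen combinations that match the data form a nonempty compact set. Choose one that minimizes $\Prob[SS]+\Prob[GG]$. Suppose that $SS$ and one of $CC$, $CG$, $GC$, $GG$ both have positive probability. Take equal positive masses of the two, and exchange their take-up at assignment $(1,0)$. The first becomes $SC$ or $PC$, and the second becomes $CS$ or $CP$. The data are unchanged and the objective falls, a contradiction.

One of the two probabilities in \eqref{eq:cross} is therefore zero, so the first bound in \eqref{eq:test} is attained. By symmetry, the same distribution attains the second. By Proposition~\ref{prop:extremal}, every combination other than $SS$ and $GG$ arises in a game with a unique pure equilibrium at each assignment. The bound on the share of groups with several equilibria is thus attained as well. \qed

\end{document}
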